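# The Optimal Regret Ratio in Multi-Objective Submodular Maximization with an Approximation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization asks for $k$ feasible solutions that serve every non-negative weighting of $d$ submodular objectives, given an $\alpha$-approximation algorithm for weighted sums. The known error terms, $O(k^{-1/(d-1)})$ and later $O(k^{-2/(d-1)})$ for fixed $d$, are small only when $k$ is at least exponential in $d$. We determine the best guarantee for all $k\ge d$. We give an algorithm, RRMC, that turns any set of non-negative unit vectors with covering angle $\theta$ into a solution set with regret ratio arbitrarily close to $1-\alpha\cos^2\theta$. We also prove a lower bound of the same form. With $k^{O(1)}$ oracle calls, the optimal regret ratio is $1-\Theta\big(\alpha\sqrt{\ln k/(d\ln(ed/\ln k))}\big)$ for $d\le k\le e^d$, and $1-\alpha+\Theta(\alpha k^{-2/(d-1)})$ for larger $k$, with constants independent of $d$. As $d\to\infty$, we also find the leading constants, which are $\sqrt8$ and $1/4$ in wide ranges of $k$.

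## Introduction

Many subset selection tasks have objectives with diminishing returns. A single such objective can often be maximized within a constant factor $\alpha$, for example $1-1/e$ for a monotone function under a cardinality constraint (Nemhauser, Wolsey, and Fisher 1978). When several objectives compete, as coverage and diversity do in summarization (Lin and Bilmes 2011), their relative weights may be unknown. Soma and Yoshida (2017) proposed to prepare a short list of solutions in advance, by solving

$$\min_{S\subseteq\mathcal C,\ |S|\le k}\ \max_{w\in\mathbb R_+^d}\left(1-\frac{\max_{X\in S}f^w(X)}{\max_{X\in\mathcal C}f^w(X)}\right).\tag{1}$$

Here $\mathcal C$ is the family of feasible solutions and $f^w=\sum_iw_if_i$.

Soma and Yoshida obtained regret ratio $1-\alpha/d$ with $d$ solutions, and $1-\alpha+O(1/k)$ for $d=2$. Feng and Qian (2021) treated general $d$. Their algorithm RRMS solves the weighted sums for a fixed sample of weight vectors, and their main theorem gives the bound

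$$1-\alpha+O\Big(\sqrt{d-1}\,\big(\tfrac{d}{k-d}\big)^{1/(d-1)}\Big).$$

Wang, Zheng, and Meng (2023) improved this to $1-\alpha+O((k-d)^{-2/(d-1)})$ for fixed $d$, and showed that this is nearly optimal in that setting. However, $k^{-2/(d-1)}$ tends to 1 when $\ln k=o(d)$. In that range, the best earlier guarantee we know for a general $\mathcal C$ is still $1-\alpha/d$.

In this paper, we show that the problem is governed by how well $k$ caps can cover the non-negative part of the unit sphere (Theorem 1). This yields matching upper and lower bounds for all $k\ge d\ge2$ (Theorem 2). It also yields leading constants (Theorem 3). With $k$ oracle calls, which is the budget of RRMS, the optimal regret ratio as $d\to\infty$ is as follows.

| Range of $k$ | Optimal regret ratio |
|---|---|
| $\ln d\ll\ln k\ll d$ | $1-(1+o(1))\,\alpha\sqrt{\dfrac{8\ln k}{d\ln(d/\ln k)}}$ |
| $\ln k\sim\kappa d$ | $1-\alpha(\Gamma(\kappa)+o(1))$, for a covering limit $\Gamma$ |
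| $d\ll\ln k\le e^{o(d)}$ | $1-\alpha+(\tfrac14+o(1))\,\alpha k^{-2/(d-1)}$ |

The closest geometric results concern polytope approximation. Barvinok (2014) approximates any symmetric convex body within a factor $O(\sqrt{d/t})$ using $8\binom{d+t}{t}$ vertices, for $t\le d$. Naszódi, Nazarov, and Ryabogin (2020) reach relative error $\epsilon$ with $e^{O(d)}\epsilon^{-(d-1)/2}$ vertices. Compton et al. (2026) show that $2^{O(d)}$ points of a compact convex subset of $\mathbb R_+^d$ dominate it up to a constant factor. Thus both orders of magnitude in Theorem 2 already occur in existence theorems about a fully known body. Our contributions are the covering characterization, an algorithm that needs only an approximation oracle, the matching lower bounds, and the leading constants.

## Preliminaries

Let $V$ be a finite set. A function $g:2^V\to\mathbb R_+$ is submodular if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$ for all $X,Y$. We write $f(X)=(f_1(X),\dots,f_d(X))$, so that $f^w(X)=w\cdot f(X)$. Norms are Euclidean, and $e_1,\dots,e_d$ are the basis vectors.

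**Definition 1** (Soma and Yoshida 2017). *Given submodular $f_1,\dots,f_d:2^V\to\mathbb R_+$ and $\mathcal C\subseteq2^V$, the regret ratio $\mathrm{rr}(S)$ of $S\subseteq\mathcal C$ is the inner maximum in Eq. (1), where a weight vector with optimum zero contributes zero. Regret ratio minimization asks to minimize $\mathrm{rr}(S)$ subject to $|S|\le k$.*

Fix $\alpha\in(0,1]$. A *call* $\mathcal A(w)$, with $w\in\mathbb R_+^d$, returns some $X\in\mathcal C$ with $f^w(X)\ge\alpha\max_{Y\in\mathcal C}f^w(Y)$. A *black-box algorithm* may evaluate the objectives freely, learns about $\mathcal C$ only through calls, and always outputs feasible solutions. An instance includes the oracle $\mathcal A$. We measure cost in calls and assume exact real arithmetic.

Let $\mathbb S_+$ and $\mathbb B_+$ be the intersections of $\mathbb R_+^d$ with the unit sphere and the unit ball.

**Definition 2.** *A net is a finite non-empty set $U\subseteq\mathbb B_+$. For real $N\ge1$, put*

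$$\gamma(U)=\min_{v\in\mathbb S_+}\max_{u\in U}(u\cdot v)^2,\qquad\gamma_d(N)=\max_{|U|\le N}\gamma(U).$$

Thus $\gamma_d(N)=\cos^2\theta$, where $\theta$ is the least angular radius with which $N$ caps cover $\mathbb S_+$. It is positive and non-decreasing in $N$. Deleting a coordinate from all vectors of a net does not decrease $\gamma(U)$, so $\gamma_d(N)$ is non-increasing in $d$.

Our algorithms begin with a *normalization*. Compute $X_i=\mathcal A(e_i)$ for each $i$. If $f_i(X_i)=0$, then $f_i$ vanishes on $\mathcal C$, and we delete this coordinate. If at most one objective remains, a single solution has regret ratio at most $1-\alpha$, and we stop. Otherwise we divide $f_i$ by $f_i(X_i)$, which changes neither the regret ratio nor the set of weighted sums. We may therefore assume $d\ge2$ and

$$f_i(X_i)=1,\qquad K:=\{\alpha f(X):X\in\mathcal C\}\subseteq[0,1]^d.\tag{2}$$

## The RRMC Algorithm

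We now describe RRMC, for Regret Ratio Minimization by Covering. Like RRMS, it starts from a net. Its net vectors represent the *shares* that the objectives contribute to a weighted sum, rather than the weights.

For $w,x\in\mathbb R_+^d$ with $w\cdot x>0$, define $v\in\mathbb S_+$ by $v_i=\sqrt{w_ix_i/(w\cdot x)}$. For every $u\in\mathbb B_+$,

$$\Phi_u(w,x):=\sum_iu_i\sqrt{w_ix_i}=(u\cdot v)\sqrt{w\cdot x}\le\sqrt{w\cdot x}.\tag{3}$$

The use of the products $w_ix_i$ is suggested by the factorization theorem of Lozanovskii (1969) and the entropy splitting of Csiszár et al. (1990).

Unlike $w\cdot x$, the function $\Phi_u$ is jointly concave, so it can be handled by cutting planes. For a vector $r$ with positive entries, the AM–GM inequality gives the linear upper bound

$$\ell_r(w,x):=\frac12\sum_iu_i\left(r_iw_i+\frac{x_i}{r_i}\right)\ge\Phi_u(w,x),\tag{4}$$

with equality when $r_i=\sqrt{x_i/w_i}$ for all $i$.

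**Algorithm 1** RRMC

**Input:** objectives $f_1,\dots,f_d$ and oracle $\mathcal A$
**Parameter:** a net $U$ with $\gamma(U)>0$, and $\epsilon\in(0,1/4)$
**Process:**

1. Normalize as in Eq. (2).
2. For each non-zero $u\in U$, compute $S_u$ by Algorithm 2.
3. Return $S=\bigcup_uS_u$.

For a fixed $u$, Algorithm 2 keeps three lists:

- a list $Z$, in which each vector $z$ is labelled by a solution $X_z\in\mathcal C$ with $z\le f(X_z)$;
- a list $Q$ of vectors $a$ such that $a\cdot x\le1$ for all $x\in K$;
- a list $R$ of vectors for Eq. (4).

These define the linear program

$$s^*=\max\{s:\ w,x\ge0,\ \ z\cdot w\le1\ (z\in Z),\ \ a\cdot x\le1\ (a\in Q),\ \ s\le\ell_r(w,x)\ (r\in R)\}.\tag{5}$$

Its dual minimizes $\sum_z\lambda_z+\sum_a\mu_a$ over $\lambda,\mu,\nu\ge0$ with $\sum_r\nu_r=1$ and, for all $i$,

$$\sum_z\lambda_zz_i\ge\frac12\sum_r\nu_ru_ir_i,\qquad\sum_a\mu_aa_i\ge\frac12\sum_r\nu_r\frac{u_i}{r_i}.\tag{6}$$

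The lists are generated by the ellipsoid method. Running this method with an approximation algorithm and then dualizing is an idea of Carr and Vempala (2002). Here we run it on pairs $(w,x)$, so that each oracle answer cuts either $w$ or $x$.

We use the standard update (Grötschel, Lovász, and Schrijver 1988). Given an ellipsoid $E\subseteq\mathbb R^n$ and a closed half-space $G$ whose interior misses the center of $E$, it returns an ellipsoid that contains $E\cap G$ and has volume at most $e^{-1/(2n+2)}\operatorname{vol}(E)$.

**Algorithm 2** Cutting Procedure

**Input:** a non-zero $u\in\mathbb B_+$, and $\epsilon$
**Process:**

1. Let $Z=Q=\{e_1,\dots,e_d\}$, with $e_i\in Z$ labelled by $X_i$. Let $R=\{(1,\dots,1)\}$, and let $E$ be the ball circumscribed about $[0,1]^{2d}$.
2. Repeat the following $T=\lceil20d^2\ln(2d/\epsilon)\rceil$ times. Let $(\bar w,\bar x)$ be the center of $E$, choose $G$ by the first applicable rule, and update $E$.
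   - (a) If $(\bar w,\bar x)\notin(0,1)^{2d}$, let $G$ be a defining half-space of the cube whose interior misses the center.
   - (b) If $\bar w\cdot\bar x\le1+\epsilon$, add $r=(\sqrt{\bar x_i/\bar w_i})_i$ to $R$, and let $G=\{\ell_r\ge1+\epsilon\}$.
   - (c) Otherwise, obtain $a$ from $\bar w$ by zeroing the entries below $\epsilon/d$, and call $X=\mathcal A(a)$.
     - If $a\cdot f(X)\ge1$, add $z=(\min\{f_i(X),d/\epsilon\})_i$ to $Z$ with label $X$, and let $G=\{z\cdot w\le1\}$.
     - If not, add $a$ to $Q$, and let $G=\{a\cdot x\le1\}$.
3. Find an optimal dual solution of Eq. (5) in which at most $d$ of the $\lambda_z$ are positive. Return $S_u=\{X_z:\lambda_z>0\}$.

Step 3 is always possible. The program (5) is feasible and bounded. Once optimal $\mu$ and $\nu$ are fixed, $\lambda$ solves a linear program with $d$ constraints besides non-negativity, and we take a basic optimal solution. Since $u\ne0$, Eq. (6) forces $S_u\ne\emptyset$.

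## Theoretical Analysis

### Reduction to Covering the Sphere

Our main theorem bounds the regret ratio from both sides by the same geometric quantity.

**Theorem 1.** *RRMC makes at most $d+T|U|$ calls and returns a set $S$ of at most $d|U|$ solutions with*

$$\mathrm{rr}(S)\le1-(1-4\epsilon)\,\alpha\,\gamma(U).$$

*Conversely, every deterministic black-box algorithm with at most $q$ calls and $k$ output solutions has worst-case regret ratio at least $1-\alpha\,\gamma_d(q+k)$, even for monotone modular objectives.*

The proof needs two lemmas. The first gives the guarantee for one net vector.

**Lemma 1.** *For all $w\in\mathbb R_+^d$ and $x\in K$, we have $\max_{Y\in S_u}f^w(Y)\ge(1-4\epsilon)\,\Phi_u(w,x)^2$.*

*Proof.* We first check the lists. Each $z\in Z$ satisfies $z\le f(X_z)$ by construction. The initial members of $Q$ are valid by Eq. (2). A later member $a$ is valid because $a\cdot x\le a\cdot f(\mathcal A(a))<1$ for all $x\in K$.

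Next we check that the interior of $G$ always misses the center. In case (b), Eqs. (3) and (4) give $\ell_r(\bar w,\bar x)\le\sqrt{1+\epsilon}\le1+\epsilon$.

In the first branch of (c), we have $a\cdot z\ge1$. Indeed, either no coordinate in the support of $a$ is truncated, or a truncated one contributes at least $(\epsilon/d)(d/\epsilon)=1$. Hence $\bar w\cdot z\ge1$. In the second branch, $a\cdot\bar x\ge\bar w\cdot\bar x-\epsilon>1$.

The initial ball has volume $(\pi d/2)^d/d!\le(\pi e/2)^d<16^d$. Since $4d+2\le5d$, the final ellipsoid has volume less than

$$16^de^{-T/(5d)}\le(\epsilon/d)^{4d}.\tag{7}$$

Suppose that $s^*\ge(1+\epsilon)/(1-\epsilon)$, attained at $(w^*,x^*)$. Consider the cube

$$(1-\epsilon)(w^*,x^*)+[0,\epsilon^2/d^2]^{2d}.$$

All vectors in $Z$ and $Q$ have entries at most $d/\epsilon$, so every point of this cube satisfies their constraints. In particular, the cube lies in $[0,1]^{2d}$. Its points also satisfy $\ell_r\ge1+\epsilon$ for all $r\in R$, because $\ell_r$ has non-negative coefficients. The cube therefore survives every cut. Its volume is $(\epsilon/d)^{4d}$, contradicting Eq. (7). Thus $s^*<(1+\epsilon)/(1-\epsilon)$.

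Finally, fix $w\ge0$, $x\in K$ and any $h>\max_{Y\in S_u}f^w(Y)$. By Eqs. (4) and (6) and strong duality,

$$\frac{\Phi_u(w,x)}{\sqrt h}\le\sum_r\nu_r\ell_r(w/h,x)\le\sum_z\lambda_z\frac{z\cdot w}{h}+\sum_a\mu_a\,a\cdot x\le\sum_z\lambda_z+\sum_a\mu_a=s^*.$$

The lemma follows because $(1-\epsilon)^2/(1+\epsilon)^2\ge1-4\epsilon$. □

The second lemma hides a good solution just outside a Euclidean ball. This is a standard device in oracle lower bounds for convex bodies; see Brieden et al. (2001). Call a random vector $v\in\mathbb S_+$ *$(g,\beta)$-spread* if $\Pr[(u\cdot v)^2>g]\le\beta$ for every $u\in\mathbb B_+$. Every such random vector is $(1,0)$-spread.

**Lemma 2.** *Consider a black-box algorithm with at most $q$ calls and $k$ output solutions, and let $\eta>0$.*

*(a) Suppose that some random vector is both $(g_1,\beta_1)$-spread and $(g_2,\beta_2)$-spread, where $g_1,g_2\in(0,1]$. Then on some instance, $\mathrm{rr}(S)\ge1-(1+\eta)\alpha\sqrt{g_1g_2}$ with probability at least $1-q\beta_1-k\beta_2$.*

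*(b) If the algorithm is deterministic, then $\mathrm{rr}(S)\ge1-(1+\eta)\alpha\gamma_d(q+k)$ on some instance.*

*In both cases the objectives are monotone and modular, and $\mathcal C$ is down-closed.*

*Proof.* For (b), set $g_1=g_2=\gamma_d(q+k)$. Let $n$ be a large integer. Let $V$ consist of disjoint groups $V_1,\dots,V_d$, each of size $\lceil n/(\alpha\sqrt{g_1})\rceil$, and put $f_i(X)=|X\cap V_i|$. Define

$$\mathcal C_0=\{X:\|f(X)\|\le n+\sqrt d\},$$

and let $\mathcal A_0$ be an exact oracle for $\mathcal C_0$. For $w\in\mathbb S_+$, rounding the entries of $nw$ up shows that $f^w(\mathcal A_0(w))\ge n$.

For $v\in\mathbb S_+$, choose $X_v$ with $f_i(X_v)=\lfloor nv_i/(\alpha\sqrt{g_1})\rfloor$, and let $\mathcal C_v=\mathcal C_0\cup2^{X_v}$. Let $\mathcal A_v$ return $\mathcal A_0(w)$ whenever this is an $\alpha$-approximation over $\mathcal C_v$, and an optimum otherwise. If $w\in\mathbb S_+$ and $(w\cdot v)^2\le g_1$, then $\alpha f^w(X_v)\le n$. So the two oracles agree on all non-negative multiples of $w$.

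Run the algorithm on $(\mathcal C_0,\mathcal A_0)$. Say that the run *misses* $v$ if both of the following hold:

- every non-zero query $w$ satisfies $w\cdot v\le\sqrt{g_1}\,\|w\|$;
- every output $Y$ satisfies $f(Y)\cdot v\le\sqrt{g_2}\,(n+\sqrt d)$.

In that case the run on $(\mathcal C_v,\mathcal A_v)$ with the same random bits is identical. Since $f^v(X_v)\ge(n-\sqrt d)/(\alpha\sqrt{g_1})$, the weight vector $v$ shows that

$$\mathrm{rr}(S)\ge1-\alpha\sqrt{g_1g_2}\,\frac{n+\sqrt d}{n-\sqrt d}.$$

For large $n$ the last fraction is at most $1+\eta$.

The vectors $w/\|w\|$ and $f(Y)/(n+\sqrt d)$ lie in $\mathbb B_+$ and do not depend on $v$. In (a), a union bound shows that the random $v$ is missed with probability at least $1-q\beta_1-k\beta_2$. By averaging, so is some fixed $v$. In (b), these vectors form a net of size at most $q+k$, so some $v$ is missed by Definition 2. □

To prove Theorem 1, we match the share vector of an optimal solution to its nearest net vector.

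*Proof of Theorem 1.* The bounds on calls and solutions are immediate. Fix $w$ with a positive optimum, attained at $X^*$, and let $x=\alpha f(X^*)$. Let $v$ be the share vector of $(w,x)$, and choose $u\in U$ with $(u\cdot v)^2\ge\gamma(U)$. By Lemma 1 and Eq. (3),

$$\max_{Y\in S}f^w(Y)\ge(1-4\epsilon)(u\cdot v)^2\,w\cdot x\ge(1-4\epsilon)\,\gamma(U)\,\alpha f^w(X^*).$$

The converse is Lemma 2(b) with $\eta\to0$. □

### The Optimal Order for All $k$ and $d$

Put

$$L=\min\{\ln k,d\},\qquad\varphi(k,d)=\sqrt{\frac{L}{d\ln(ed/L)}}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all $k\ge d\ge2$ and $\alpha\in(0,1]$.*

*(a) An explicit deterministic black-box algorithm makes $O(dk\ln k)$ calls and returns at most $k$ solutions with*

$$\mathrm{rr}(S)\le1-\alpha\max\{1-Ck^{-2/(d-1)},\ c\,\varphi(k,d)\}.$$

*(b) For each $p\ge1$ there is a constant $C_p$, depending only on $p$, such that every randomized black-box algorithm with at most $k^p$ calls and $k$ output solutions has, on some instance and with probability at least $1/2$,*

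$$\mathrm{rr}(S)\ge1-\alpha\min\{1-ck^{-2/(d-1)},\ C_p\,\varphi(k,d)\}.$$

For fixed $d$, part (a) has the exponent of Wang, Zheng, and Meng (2023), and its error term is $C\alpha k^{-2/(d-1)}$ with $C$ independent of $d$. For $k$ polynomial in $d$, it replaces $\alpha/d$ by $\Omega(\alpha/\sqrt d)$. For $k=e^{\Omega(d)}$, it retains a constant fraction of $\alpha$.

We need two constructions of nets, two spread vectors, and a separate argument for very small $k$. The first net uses Turán's pigeonhole construction for set systems.

**Lemma 3.** *Let $t\ge2$ be even, let $m\ge1$ be an integer with $mt\le d$, and put $D=d/t$. There is an explicit net with*

$$|U|\le(8eD)^{t/2}+m(2eD/m)^t,\qquad\gamma(U)\ge\frac{1}{\frac12\sqrt D+4m}.$$

*Proof.* The net is the union of two families. The first contains all vectors $(\sqrt{n_i/t})_i$, where the $n_i$ are non-negative integers with sum at most $t$ and exactly $t/2$ of them are positive. Its size is $\binom d{t/2}\binom t{t/2}\le(8eD)^{t/2}$.

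For the second, split the coordinates into $m$ blocks of size at most $2d/m$. For each $t$-subset $B$ of a block, take the vector equal to $1/\sqrt{2t}$ on $B$ and $1/\sqrt{2d}$ elsewhere. There are at most $m(2eD/m)^t$ such vectors.

Fix $v\in\mathbb S_+$ and let $M=\max_{u\in U}(u\cdot v)^2$. Let $J$ index the $mt$ largest entries of $v$, and put $\sigma=\sum_{i\in J}v_i^2$.

The $t/2$ largest entries have sum of squares $\sigma'\ge\sigma/(2m)$. On them, set $n_i=\lfloor tv_i^2/(2\sigma')\rfloor+1$. This gives a vector of the first family with $u_i\ge v_i/\sqrt{2\sigma'}$ on its support. Hence $M\ge\sigma'/2\ge\sigma/(4m)$.

Some block contains a $t$-subset $B$ of $J$. Let $b=\min_{i\in J}v_i$ and $y=\sum_{i\notin J}v_i$, so that $by\ge1-\sigma$. The vector associated with $B$ gives

$$M\ge\left(b\sqrt{t/2}+y/\sqrt{2d}\right)^2\ge\frac{2by}{\sqrt D}\ge\frac{2(1-\sigma)}{\sqrt D}.$$

Adding $\sigma\le4mM$ and $1-\sigma\le\frac12\sqrt D\,M$ completes the proof. □

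The next nets are for large $k$. Part (b) uses the random covering method of Rogers (1957).

**Lemma 4.** *(a) For $0<\rho\le1$, there is an explicit $U\subseteq\mathbb S_+$ of size at most $(35/\rho)^{d-1}$ such that every point of $\mathbb S_+$ is within distance $\rho$ of $U$. In particular, $\gamma(U)\ge1-\rho^2$.*

*(b) For $0<\rho\le1/4$, there is a net with $\gamma(U)\ge1-(1+1/d)^2\rho^2$ and*

$$|U|\le O\big(d^2\ln(d/\rho)\big)\left(\frac{1+5\sqrt\rho}{2\rho}\right)^{d-1}.$$

*Proof.* Let $\omega_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. The shell $1-\rho\le\|y\|\le1+\rho$ has volume at most $2d\rho(1+\rho)^{d-1}\omega_d$.

(a) Tile $\mathbb R_+^d$ by cubes of side $\rho/\sqrt d$. From each cube that meets $\mathbb S_+$, take the unit vector on the diagonal from its lowest to its highest corner. These cubes have diameter $\rho$, so they lie in the non-negative part of the shell. Their number is thus at most

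$$2d\,(\pi e/2)^{d/2}(2/\rho)^{d-1}\le(35/\rho)^{d-1}.$$

Unit vectors at distance at most $\rho$ satisfy $(u\cdot v)^2\ge(1-\rho^2/2)^2\ge1-\rho^2$.

(b) Let $\Omega$ be the set of points within distance $\rho$ of $\mathbb S_+$. Write $y^+$ and $y^-$ for the positive and negative parts of $y$. Each $y\in\Omega$ lies in the shell and in the cone $\|y^-\|\le2\rho\|y\|$. For a standard Gaussian vector $y$, Markov's inequality bounds the probability of this cone by

$$\mathbb E\exp\left(\rho\|y\|^2-\frac{\|y^-\|^2}{4\rho}\right)=\left(\frac{(1-2\rho)^{-1/2}+(1-2\rho+\frac1{2\rho})^{-1/2}}2\right)^d\le\left(\frac{1+3\sqrt\rho}2\right)^d.$$

Hence the ratio $M=\operatorname{vol}(\Omega)/(\omega_d\rho^d)$ is at most $3d\,\big((1+5\sqrt\rho)/(2\rho)\big)^{d-1}$.

Let $W$ be the set from (a) with radius $\rho/d$. Draw $\lceil M\ln(2|W|)\rceil$ independent uniform points of $\Omega$. The ball of radius $\rho$ about a given point of $W$ lies in $\Omega$, so it contains no sample with probability at most $1/(2|W|)$. Thus for some sample, every $v\in\mathbb S_+$ is within $(1+1/d)\rho$ of a sample point $y$, and hence of $y^+$.

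Let $U$ consist of the vectors $u=y^+/\|y^+\|$. Since $1-(u\cdot v)^2$ is the squared distance from $v$ to the line spanned by $u$, the claim follows. □

The following distributions show that these nets are essentially optimal.

**Lemma 5.** *(a) For $0<\rho<1$, a uniform vector of $\mathbb S_+$ is $(1-\rho^2,(2\rho)^{d-1})$-spread.*

*(b) Let $t\ge1$ be an integer with $D=d/t\ge2$, and put $\xi=1/(2\ln D)$. There is a $(g,\beta)$-spread vector with*

$$g=\frac{(\sqrt2+\xi)^2}{\sqrt D-1},\qquad\beta=2\left(\frac{e}{\xi^6\sqrt D}\right)^t.$$

*Proof.* (a) We may assume $\|u\|=1$. The event is contained in a cap of angular radius $\arcsin\rho$. The area of this cap is proportional to

$$\int_0^\rho\frac{y^{d-2}\,dy}{\sqrt{1-y^2}}\le\rho^{d-1}\int_0^1\frac{y^{d-2}\,dy}{\sqrt{1-y^2}}.$$

So the cap occupies at most a fraction $\rho^{d-1}/2$ of the sphere, while $\mathbb S_+$ occupies a fraction $2^{-d}$.

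(b) Let $s=\lfloor\sqrt{td}\rfloor$, so that $s/d\le1/\sqrt D$ and $t/s\le1/(\sqrt D-1)$. Let $B$ be a uniform $s$-subset of the coordinates, and let $v$ be its indicator vector divided by $\sqrt s$.

Fix $u\in\mathbb B_+$. Put $b=\xi^3/\sqrt t$ and $J=\{i:u_i>b\}$, so that $|J|\le t/\xi^6$. Write $u=u'+u''$, with $u'$ supported on $J$ and $u''$ on its complement.

For the large entries,

$$\Pr[|B\cap J|\ge t]\le\binom{|J|}t(s/d)^t\le\beta/2.$$

Outside this event, the Cauchy–Schwarz inequality gives $\sum_{i\in B}u_i'\le\sqrt t\,\|u'\|$.

For the small entries, the sum $Y=\sum_{i\in B}u_i''$ has terms in $[0,b]$ and mean $\mu\le(s/d)\sqrt d\,\|u''\|\le\sqrt t\,\|u''\|$. The Chernoff bound

$$\Pr[Y\ge\mu+\Delta]\le\exp\left(-\frac{\Delta^2}{b(2\mu+\Delta)}\right)$$

also holds for sampling without replacement (Hoeffding 1963, Theorem 4). Take $\Delta=\xi\sqrt t$. As $\xi<1$, the probability is at most $e^{-t/(3\xi)}=D^{-2t/3}\le\beta/2$.

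Outside both events,

$$\sum_{i\in B}u_i\le\sqrt t\,(\|u'\|+\|u''\|+\xi)\le\sqrt t\,(\sqrt2+\xi),$$

which gives $(u\cdot v)^2\le g$. □

RRMC may spend $d$ solutions on each net vector, which is too many when $k$ is close to $d$. For that case we use a direct procedure, similar in spirit to the sketches of Badanidiyuru et al. (2012).

**Lemma 6.** *With at most $2d$ calls, one can find at most $d$ solutions with $\mathrm{rr}(S)\le1-\alpha/(2\sqrt d)$.*

*Proof.* Normalize, and set $y=0$ and $I=\{1,\dots,d\}$. While $I\ne\emptyset$, do the following.

1. Call $X=\mathcal A(\sum_{i\in I}e_i)$, and stop if $\sum_{i\in I}f_i(X)\le\sqrt d$.
2. Otherwise keep $X$. Add $\lambda_Xf_i(X)$ to $y_i$ for all $i\in I$, where $\lambda_X$ is the largest step that keeps every $y_i\le1$.
3. Remove from $I$ the coordinates with $y_i=1$.

Output the kept solutions and the $X_i$ with $i$ in the final $I$. Each kept solution removes a coordinate, which gives both counts.

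Each step raises $\sum_iy_i$ by at least $\lambda_X\sqrt d$, and this sum never exceeds $d$. So the step lengths total at most $\sqrt d$. Fix $w\ge0$ and $x\in K$, and let $h=\max_{Y\in S}f^w(Y)$. Then

$$\sum_{i\notin I}w_ix_i\le w\cdot y\le\sqrt d\,h.$$

For $i\in I$ we have $w_i\le f^w(X_i)\le h$, and the stopping rule gives $\sum_{i\in I}x_i\le\sqrt d$. Hence $w\cdot x\le2\sqrt d\,h$. □

*Proof of Theorem 2.* Let $\tau=L/\ln(ed/L)$, so that $\varphi=\sqrt{\tau/d}$. From $\ln d\le L\le d$ we get $1/3\le\tau\le L$. The function $\psi(t)=t\ln(ed/t)$ increases on $(0,d]$, and $L\le\psi(\tau)\le2L$. Consequently,

$$\psi(\theta\tau)\le\theta\big(2+\ln\tfrac1\theta\big)L\quad(0<\theta\le1),\qquad\psi(\theta\tau)\ge\frac{\theta L}{1+\ln\theta}\quad(1\le\theta\le d/\tau).\tag{8}$$

(a) It suffices to achieve each term separately, since the larger one is determined by $k$ and $d$.

For the first term, take $C=7350$ and assume that the term is positive. Then $\rho=35(d/k)^{1/(d-1)}\le70k^{-1/(d-1)}<1$, and Lemma 4(a) gives a net of size at most $k/d$. With $\epsilon=\rho^2/8$,

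$$(1-4\epsilon)\gamma(U)\ge1-\tfrac32\rho^2\ge1-Ck^{-2/(d-1)}.$$

For the second term, Lemma 6 suffices if $\tau<50$. Otherwise let $t$ be the largest even integer not exceeding $\tau/25$, so that $t\ge\tau/50$. Apply Lemma 3 with $m=1$. Since $d=tD\le(eD)^t$, Eq. (8) gives

$$d|U|\le2d(2eD)^t\le e^{4\psi(t)}\le e^L\le k.$$

Also $\gamma(U)\ge\frac29\sqrt{t/d}=\Omega(\varphi)$, and we take $\epsilon=1/8$.

In both uses of RRMC we have $|U|\le k/d$ and $T=O(d^2\ln k)$, so Theorem 1 gives the claim.

(b) For the first term, use Lemma 5(a) with $\rho=\frac12(2k)^{-1/(d-1)}$. Apply Lemma 2(a) with $(g_1,\beta_1)=(1,0)$ and $(g_2,\beta_2)=(1-\rho^2,1/(2k))$. Since $\sqrt{g_2}\le1-\frac1{32}k^{-2/(d-1)}$, any $c<1/32$ works, whatever the number of calls.

For the second term, Lemma 5(b) gives an absolute constant $D_0\ge9$ such that a $(3\sqrt{t/d},\,e^{-\psi(t)/4})$-spread vector exists whenever $d/t\ge D_0$. Choose $\theta\ge1$ with $\theta/(1+\ln\theta)\ge4(p+2)$, and let $t=\lceil\theta\tau\rceil\le(\theta+3)\tau$.

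If $d/t<D_0$, then $\varphi^2\ge1/((\theta+3)D_0)$. For large $C_p$ the minimum is then the first term, which we have already handled.

Otherwise $\tau<d$, so $L=\ln k$. Eq. (8) gives $\beta=e^{-\psi(t)/4}\le k^{-p-2}$, and hence $(k^p+k)\beta\le1/2$. Lemma 2(a), with $g_1=g_2=3\sqrt{t/d}\le3\sqrt{\theta+3}\,\varphi$, completes the proof. □

### The Leading Constants

We now allow only $k$ calls. Let $H^*=H^*(k,d,\alpha)$ be the supremum of all $H$ such that some black-box algorithm, with at most $k$ calls and $k$ output solutions, achieves $\mathrm{rr}(S)\le1-\alpha H$ with probability greater than $1/2$ on every instance.

**Theorem 3.** *Let $d\to\infty$ and $k=k(d)$. The following hold uniformly in $\alpha$.*

*(a) If $\ln k/\ln d\to\infty$ and $\ln k=o(d)$, then*

$$H^*=(1+o(1))\sqrt{\frac{8\ln k}{d\ln(d/\ln k)}}.$$

*(b) If $(\ln k)/d\to\kappa\in(0,\infty)$, then $H^*\to\Gamma(\kappa):=\lim_{n\to\infty}\gamma_n(e^{\kappa n})$.*

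*(c) If $(\ln k)/d\to\infty$ and $\ln\ln k=o(d)$, then*

$$H^*=1-\left(\tfrac14+o(1)\right)k^{-2/(d-1)}.$$

*In each case RRMC attains the bound, with a net that depends only on $k$ and $d$.*

For (b), we first show that the limit exists.

**Lemma 7.** *The limit $\Gamma(\kappa)$ exists for every $\kappa>0$ and is continuous in $\kappa$.*

*Proof.* Let $\Gamma^-$ and $\Gamma^+$ be the lower and upper limits. We use two inequalities:

$$\gamma_{nm}(N^mN')\ge\gamma_n(N)\,\gamma_m(N'),\qquad\gamma_d(dN)\ge\frac nd\,\gamma_n(N)\quad(n\le d).\tag{9}$$

For the first, cut $v$ into blocks $v^1,\dots,v^m$ of length $n$. From an optimal net in dimension $n$, choose $u^j$ with $u^j\cdot v^j\ge\sqrt{\gamma_n(N)}\,\|v^j\|$. From an optimal net in dimension $m$, choose the best vector $a$ for $(\|v^j\|)_j$. Then $(a_1u^1,\dots,a_mu^m)$ lies in $\mathbb B_+$, has the required inner product with $v$, and takes at most $N^mN'$ values.

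For the second, place an optimal net on each of the $d$ cyclic intervals of $n$ coordinates. One of these intervals carries at least a fraction $n/d$ of $\|v\|^2$.

Let $\kappa'>\kappa$, fix $\rho\in(0,1)$, and fix $n>\ln(35/\rho)/(\kappa'-\kappa)$. Apply the first inequality with $m=\lceil d/n\rceil$, $N=e^{\kappa n}$ and $N'=(35/\rho)^m$. For large $d$ we have $N^mN'\le e^{\kappa'd}$, so Lemma 4(a) gives $\Gamma^-(\kappa')\ge(1-\rho^2)\gamma_n(e^{\kappa n})$. Taking the upper limit in $n$ and letting $\rho\to0$ yields $\Gamma^-(\kappa')\ge\Gamma^+(\kappa)$.

The second inequality, with $n=\lfloor\theta d\rfloor$ and $0<\theta<1$, gives $\Gamma^-(\kappa'')\ge\theta\,\Gamma^-(\kappa')$ whenever $\kappa''>\theta\kappa'$. Combining the two conclusions,

$$\Gamma^-(\kappa'')\ge\frac{\kappa''}{\kappa}\,\Gamma^+(\kappa)\qquad(0<\kappa''\le\kappa).$$

The case $\kappa''=\kappa$ shows that the limit exists. Continuity follows from $(\kappa''/\kappa)\Gamma(\kappa)\le\Gamma(\kappa'')\le\Gamma(\kappa)$. □

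The idea behind Theorem 3 is that the two sides of Theorem 1 differ by a factor of about $T$ in the size of the net. In these ranges, that factor does not affect the leading term.

*Proof of Theorem 3.* Run RRMC with $\epsilon=1/k$ and a net of size at most $N=\lfloor(k-d)/T\rfloor$, where $T=O(d^2\ln k)$. It uses at most $k$ calls and $k$ solutions, and $\ln N\sim\ln k$ in all three cases. Theorem 1 and Lemma 2(a) give

$$H^*\ge(1-4/k)\,\gamma_d(N),\qquad H^*\le g\ \text{ if a }\big(g,\tfrac1{4k}\big)\text{-spread vector exists},\tag{10}$$

where $0<g\le1$. In particular, $H^*\le1$.

(a) Let $t_0=2\ln k/\ln(d/\ln k)$. Then $t_0\to\infty$, $d/t_0\to\infty$ and $\frac12t_0\ln(d/t_0)\sim\ln k$. Fix $\delta\in(0,1)$.

Apply Lemma 3 with an even $t\sim(1-\delta)t_0$ and $m=\lceil\sqrt D/\ln D\rceil$. Then

$$\ln|U|\le(\tfrac12+o(1))\,t\ln D=(1-\delta+o(1))\ln k,$$

so eventually $|U|\le N$. Moreover, $\gamma(U)\ge(2-o(1))\sqrt{t/d}$.

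Next apply Lemma 5(b) with $t\sim(1+\delta)t_0$. It gives $g=(2+o(1))\sqrt{t/d}$ and $\beta=k^{-1-\delta+o(1)}$, which is eventually below $1/(4k)$. By Eq. (10), letting $\delta\to0$ yields $H^*\sim2\sqrt{t_0/d}$, as claimed.

(b) Eq. (10) and Lemma 7 give $\liminf H^*\ge\Gamma(\kappa)$. For the converse, fix $g\le1$ and $\rho>0$ with $\sqrt g-\rho>\sqrt{\Gamma(\kappa)}$. Let $W$ be the set from Lemma 4(a) with radius $\rho$.

Suppose that no $(g,1/(4k))$-spread vector exists. Then for every non-empty $W'\subseteq W$, some $u\in\mathbb B_+$ has $u\cdot v>\sqrt g$ for more than a fraction $1/(4k)$ of the points $v\in W'$. Choosing such vectors greedily covers all of $W$ with at most $1+4k\ln|W|=e^{(\kappa+o(1))d}$ vectors. These form a net with $\gamma(U)\ge(\sqrt g-\rho)^2$, which contradicts Lemma 7 for large $d$.

So $H^*\le g$ eventually. Letting $g$ decrease to $\Gamma(\kappa)$ proves (b).

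(c) Let $\rho_0=\frac12k^{-1/(d-1)}$, which tends to 0, and fix $\delta>0$. Lemma 4(b) with $\rho=(1+\delta)\rho_0$ gives a net of size at most

$$O(d^2\ln k)\cdot k\left(\frac{1+o(1)}{1+\delta}\right)^{d-1}.$$

This is eventually at most $N$, because $d^4\ln^2k=e^{o(d)}$. As $4/k=o(\rho_0^2)$, Eq. (10) gives $1-H^*\le((1+\delta)^2+o(1))\rho_0^2$.

Conversely, Lemma 5(a) with $\rho=\frac12(4k)^{-1/(d-1)}\sim\rho_0$ gives $1-H^*\ge(1-o(1))\rho_0^2$. Letting $\delta\to0$ completes the proof. □

## Discussion

Our constants do not depend on the instance. The constant in the analysis of RRMS does, through the tangents of two angles, and that dependence cannot be removed. Take $\alpha=1$ and three feasible solutions with objective vectors $(M,0)$, $(0,1)$ and $(0.9M,0.9)$. For fixed $k$ and $M\to\infty$, RRMS returns only the first two with probability tending to 1. Its regret ratio at $w=(1/M,1)$ is then $4/9$. Share vectors are unaffected by such rescaling.

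The nets in Theorems 2(a) and 3(a) are explicit. Those in Theorem 3(b) and (c) are shown to exist and are independent of the instance. Apart from oracle calls, RRMC performs $T$ ellipsoid updates and solves two linear programs for each net vector.

The upper bounds use submodularity only to supply $\mathcal A$, so they hold for any non-negative objectives with such an oracle. The lower bounds concern black-box algorithms. They do not exclude better results for a particular constraint whose structure the algorithm can exploit.

## Conclusion

We have shown that regret ratio minimization with an $\alpha$-approximation oracle is governed by covering the non-negative part of the sphere. This gives the optimal order of the guarantee for every $k\ge d$, and its leading constant in three wide ranges of $k$.

Two gaps remain in our analysis. For fixed $d$, RRMC reaches the optimal order with $O(k\ln k)$ calls rather than $k$. For $k$ polynomial in $d$, we determine the order $\alpha/\sqrt d$ of $1-\mathrm{rr}(S)$ but not its constant.
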